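# Regret Minimization in Private Selection with Heterogeneous Sensitivities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to choose a high-scoring candidate under differential privacy when some scores are more sensitive to the data than others. The standard mechanism penalizes each score by a multiple of its sensitivity. We show that it can lose a factor of $\log k$ with $k$ candidates however the penalty is tuned, and we propose a mechanism that instead minimizes a regret bound by convex optimization. A matching lower bound shows that, for arbitrary pairwise sensitivities, this mechanism attains every regret guarantee that any $\varepsilon$-private mechanism attains, up to a universal constant. The optimal worst-case expected regret is the square of a Gaussian chaining functional, divided by $\varepsilon$. For linear optimization over any family of sets with $\ell_\infty$-neighboring weights, it is the squared Gaussian width of the family, divided by $\varepsilon$.

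## 1 Introduction

Private selection is a basic operation in private machine learning. Each of $k$ candidates has a score computed from a sensitive dataset, and a differentially private mechanism must return a candidate whose score is nearly the largest. Model selection and many private optimization problems take this form. When every score has sensitivity $\Delta$, the optimal regret is of order $\Delta\log(k)/\varepsilon$. It is attained by the exponential mechanism (McSherry & Talwar, 2007) and by report noisy max, or `RNM` (Dwork & Roth, 2014).

We study the case in which the sensitivities differ. A robust model may have a much less sensitive score than its competitors, and the scores of two similar models may move almost in lockstep. We ask which regret guarantees are attainable for a given collection of sensitivities, and which mechanism attains them.

The main existing tool is the generalized exponential mechanism, or `GEM` (Raskhodnikova & Smith, 2015). It subtracts a multiple of each candidate's sensitivity from its score. Liu & Talwar (2019) give an alternative based on random stopping. Antonova et al. (2025) found that each of these mechanisms sometimes does worse than choosing at random, and that none uniformly improves on `RNM`. They propose a variant, `mGEM`, that reverses the sign of the penalty, and a heuristic for choosing the sign. These works leave the optimal regret undetermined.

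Our approach comes from offline bandits. Petrik et al. (2023) show that penalizing each action by its uncertainty is a poor way to control Bayesian regret. They instead bound the Value-at-Risk of the regret by a union bound with free weights, and optimize the weights. We follow this plan for privacy noise. The new difficulty is that the noise must itself be designed, so that a privacy budget has to be allocated along with the failure probability. The resulting mechanism, `ChainMax`, is optimal up to a universal constant for every collection of pairwise sensitivities and every way of trading off regret against different candidates.

Gaussian Bayesian regret also appears in the answer. For a family of sets, the optimal private regret is $1/\varepsilon$ times the *square* of the Bayesian regret of the Gaussian bandit whose actions are those sets. For spanning trees, Hladík & Tětek (2024) determined the optimal error on every graph up to a logarithmic factor. Under $\ell_\infty$-neighboring weights, our result removes that factor and covers every set family.

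We also examine the limits of the existing mechanisms. No penalty, of either sign, makes `GEM` optimal. Moreover, a mechanism that is never worse than random choice cannot improve on the worst-case regret of `RNM` by more than a constant factor at a fixed confidence level. The failures observed by Antonova et al. are therefore unavoidable for mechanisms that do improve on it.

Several of our tools are known. We use two theorems of Talagrand (1987) on majorizing measures. Borst et al. (2021) treat such measures as solutions of convex programs, and Audibert & Bousquet (2007) combine chaining with weighted union bounds. Our privacy proof extends the noise-shifting proof for `RNM`, with a shared noise variable like the threshold noise of the sparse vector technique (Dwork & Roth, 2014). Our lower bound combines packing (Hardt & Talwar, 2010) with a Gaussian change of measure in the spirit of fingerprinting (Steinke & Ullman, 2017). Gaussian width appears, to the first power, in the upper bounds of Talwar et al. (2014) for approximately private convex learning.

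Section 2 fixes notation, and Section 3 defines the problem and the baselines. Section 4 presents the regret bounds, their converses, and the mechanism. Section 5 derives the optimal worst-case regret and compares it with the baselines. The proofs are in the appendices.

## 2 Preliminaries

Noise variables carry a tilde, $\mathbf 1_a$ is a one-hot vector, and $\tilde g$ is a standard Gaussian vector. Logarithms are natural. The symbols $\lesssim$ and $\asymp$ hide only universal constants. The Value-at-Risk of a random cost is
$$\operatorname{VaR}_{1-\beta}[\tilde x]=\inf\{t:\mathbb P[\tilde x>t]\le\beta\}.$$

For a distance $d$ on a finite set $T$, let $N(a,r)=\{b: d(a,b)\le r\}$ and
$$\gamma(T,d)=\min_{\mu}\max_{a\in T}\int_0^\infty\sqrt{\log\frac1{\mu(N(a,u^2))}}\;du ,$$
where $\mu$ ranges over probability measures on $T$. The radius is $u^2$, so this is Talagrand's $\gamma_2$ functional of the metric $\sqrt d$.

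## 3 Private Selection

### 3.1 Problem Definition

The candidates form a set $\mathcal A$ of size $k\ge2$. A mechanism $M$ is a measurable randomized map from score vectors $q\in\mathbb R^{\mathcal A}$ to $\mathcal A$. It is $(\varepsilon,\delta)$-*private* if
$$\mathbb P[M(q')\in E]\le e^\varepsilon\,\mathbb P[M(q)\in E]+\delta$$
for all $E\subseteq\mathcal A$ and all neighboring $q,q'$. It is $\varepsilon$-*private* if this holds with $\delta=0$. We consider two neighbor relations.

- In the **candidate-wise model**, $\mathcal A=\{1,\dots,k\}$ has sensitivities $\Delta_1\ge\dots\ge\Delta_k>0$. Two vectors are neighbors if $|q_a-q'_a|\le\Delta_a$ for all $a$.
- In the **pairwise model**, $d$ is a metric on $\mathcal A$ with diameter $D$. Two vectors are neighbors if $|(q_a-q_b)-(q'_a-q'_b)|\le d(a,b)$ for all $a,b$.

Sensitivities of score differences always satisfy the triangle inequality. Privacy in the pairwise model with $d(a,b)=\Delta_a+\Delta_b$ for $a\ne b$ implies privacy in the candidate-wise model.

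We say that $M$ *guarantees* $B\in[0,\infty)^{\mathcal A}$ if, for every $q$,
$$\operatorname{VaR}_{1-\beta}\Big[\max_{a\in\mathcal A}\,(q_a-B_a)-q_{M(q)}\Big]\le0 .$$
In words, with probability at least $1-\beta$ the regret against each candidate $a$ is at most $B_a$.

The optimal *high-confidence regret* $\mathfrak R_\beta$ is the infimum of all $R$ such that a private mechanism guarantees the constant vector $R$. The optimal *expected regret* is $\overline{\mathfrak R}=\inf_M\sup_q\mathbb E[\max_aq_a-q_{M(q)}]$, again over private mechanisms.

**Assumption 3.1.** Throughout, $0<\varepsilon\le1$, $\;0<\beta\le1/16$, and $0\le\delta\le\varepsilon\beta/k$.

All our mechanisms are $\varepsilon$-private. The lower bounds allow any $\delta$ in this range unless stated otherwise.

### 3.2 Baseline Mechanisms

**Report noisy max.** `RNM` adds independent exponential noise with mean $2\Delta_1/\varepsilon$ to each score and returns the maximizer. It guarantees $B_a=2\Delta_1\log(k/\beta)/\varepsilon$. In the pairwise model, the exponential mechanism guarantees $D\log(k/\beta)/\varepsilon$ (see Dong et al., 2020).

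**Generalized exponential mechanism.** For a parameter $t$, let $y_a=q_a-t\Delta_a$ and
$$s_a=\min_b\frac{y_a-y_b}{\Delta_a+\Delta_b}.$$
`GEM` returns $a$ with probability proportional to $e^{\varepsilon s_a/2}$. Antonova et al. (2025) instead apply `RNM` with sensitivity $1$ to $s$. The choice $t=2\log(k/\beta)/\varepsilon$ guarantees $B_a=4\Delta_a\log(k/\beta)/\varepsilon$, and `mGEM` uses the negative of this $t$.

## 4 Minimizing Regret Bounds

In this section, we derive one regret bound for each model, prove a converse for each, and turn the second bound into an algorithm. The proofs are in Appendix B.

### 4.1 Private Regret Bounds

Both bounds come from one family of mechanisms. A *design* gives each candidate $a$ a finite set of features $K_a$, and different candidates may share features. Each feature $e\in\bigcup_aK_a$ has a length $\ell_e>0$, a privacy budget $\varepsilon_e>0$, and a weight $w_e>0$. For all $a,b$ we require
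$$\sum_{e\in K_a\triangle K_b}\ell_e\ge d(a,b),\qquad\sum_{e\in K_a}\varepsilon_e\le\frac\varepsilon2,\qquad\sum_ew_e\le1. \tag{1}$$

Let $L_e=\log(2/(\beta w_e))$. The mechanism draws independent standard exponential variables $\tilde x_0$ and $(\tilde x_e)$. With ties broken in a fixed order, it returns
$$\arg\max_a\;(q_a+\tilde z_a),\qquad \tilde z_a=\sum_{e\in K_a}2\ell_e\Big(\frac{\tilde x_e-L_e}{\varepsilon_e}-\frac{\tilde x_0}{\varepsilon}\Big). \tag{2}$$

**Lemma 4.1.** *For any design, mechanism (2) is $\varepsilon$-private in the pairwise model and guarantees*
$$B_a=3\sum_{e\in K_a}\frac{\ell_eL_e}{\varepsilon_e}.$$
*Its expected regret is at most $2\max_aB_a$.*

Giving each candidate one feature of its own yields our first bound. It is the private counterpart of the action-set bound of Petrik et al. (2023).

**Theorem 4.2.** *Let $\xi_a>0$ and $\sum_a\xi_a\le1$. In the candidate-wise model, the mechanism*
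$$\arg\max_a\;q_a+\frac{2\Delta_a}{\varepsilon}\Big(2\tilde x_a-\tilde x_0-2\log\frac2{\beta\xi_a}\Big)$$
*is $\varepsilon$-private and guarantees $B_a=\dfrac{6\Delta_a}{\varepsilon}\log\dfrac2{\beta\xi_a}$.*

Scaling independent exponential noise by $\Delta_a$ is not private on its own (Antonova et al., 2025). The single shared variable $\tilde x_0$ restores privacy. The next theorem shows that weights of this kind are implicit in every private mechanism.

**Theorem 4.3.** *Suppose that an $(\varepsilon,\delta)$-private mechanism in the candidate-wise model guarantees a positive vector $B$, and let $o$ minimize $B$. Then there are $\xi_a>0$ with $\sum_{a\ne o}\xi_a\le1$ such that*
$$B_a\ge\frac{\Delta_a}{12\,\varepsilon}\log\frac1{\beta\xi_a}\qquad\text{for all }a\ne o .$$

In the pairwise model, nearby candidates should share both noise and weight. For a reference candidate $o$ and a positive probability vector $\xi$, define
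$$I_a(o,\xi)=\int_0^{\sqrt{d(a,o)}}\sqrt{\log\frac1{\beta\,\xi(N(a,u^2))}}\;du .$$

**Theorem 4.4.** *For every metric $d$, every $o$, and every positive probability vector $\xi$, there is a design whose guarantee in Lemma 4.1 satisfies*
$$B_a\lesssim I_a(o,\xi)^2/\varepsilon\qquad\text{for all }a.$$

The square comes from splitting the privacy budget. The design has one feature per candidate and scale. The best split is $\varepsilon_e\propto\sqrt{\ell_eL_e}$, which makes the bound in Lemma 4.1 proportional to $(\sum_e\sqrt{\ell_eL_e})^2$.

Our main result is that Theorem 4.4 describes all attainable guarantees.

**Theorem 4.5.** *Suppose that an $(\varepsilon,\delta)$-private mechanism in the pairwise model guarantees a positive vector $B$, and let $o$ minimize $B$. Then there is a positive probability vector $\xi$ such that*
$$B_a\gtrsim I_a(o,\xi)^2/\varepsilon\qquad\text{for all }a.$$

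### 4.2 Optimization Algorithm

Each $I_a$ is convex in $\xi$, so the bound can be minimized directly.

> **Algorithm 1: `ChainMax`**
>
> **Input:** metric $d$, parameters $\varepsilon,\beta$, positive target $B$, scores $q$.
>
> 1. Choose $o\in\arg\min_aB_a$.
> 2. Minimize $\max_aI_a(o,\xi)/\sqrt{B_a}$, to within a factor of $2$, over probability vectors with all $\xi_b\ge1/(2k)$.
> 3. Build the design of Theorem 4.4 for $(o,\xi)$.
> 4. Return the output of (2).

Only the last step reads the scores. Rescaling $B$ does not change the optimization, so the user needs to specify only its shape. The choice $B\equiv1$ targets worst-case regret.

**Proposition 4.6.** *`ChainMax` is $\varepsilon$-private. If any $(\varepsilon,\delta)$-private mechanism guarantees $B$, then `ChainMax` guarantees $CB$ for a universal constant $C$. With real arithmetic and exact sampling, it runs in time polynomial in $k$ and $\log(D/\min_{a\ne b}d(a,b))$.*

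## 5 Regret Analysis

We now compute the optimal worst-case regret and compare it with the baselines. The proofs are in Appendix C.

### 5.1 Worst-Case Regret

**Theorem 5.1.** *In the pairwise model,*
$$\mathfrak R_\beta\asymp\frac{\gamma(\mathcal A,d)^2+D\log(1/\beta)}{\varepsilon},\qquad\overline{\mathfrak R}\asymp\frac{\gamma(\mathcal A,d)^2}{\varepsilon}.$$

A standard packing bound has the form $r\log(n_r)/\varepsilon$, where $n_r$ is the size of an $r$-separated set. The optimal regret can exceed every such bound by an unbounded factor.

**Example 1.** Let $\mathcal A=\prod_{j=1}^J\{1,\dots,2^{2^j}\}$, and let $d(a,b)=2^{-j}$ when $a$ and $b$ first differ in coordinate $j$. Then $r\log n_r\lesssim1$ for all $r$, but $\overline{\mathfrak R}\asymp J^2/\varepsilon$.

The lower bound persists when the scores are restricted to be additive. Let $\mathcal A\subseteq\{0,1\}^n$ be any set family, such as the spanning trees, matchings, or paths of a graph. The mechanism receives weights $\theta\in\mathbb R^n$, the scores are $q_a=\langle a,\theta\rangle$, and weights are neighbors if $\|\theta-\theta'\|_\infty\le1$.

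**Theorem 5.2.** *Let $D$ be the Hamming diameter of $\mathcal A$, and let $W=\mathbb E\max_{a\in\mathcal A}\langle a,\tilde g\rangle$ be its Gaussian width. In this setting,*
$$\mathfrak R_\beta\asymp\frac{W^2+D\log(1/\beta)}{\varepsilon},\qquad\overline{\mathfrak R}\asymp\frac{W^2}{\varepsilon}.$$

Here $W$ is the expected Bayesian regret of any policy in a linear bandit with actions $\mathcal A$ and a standard Gaussian posterior. The exponential mechanism's bound of $D\log(k)/\varepsilon$ can be polynomially larger than $W^2/\varepsilon$. For instance, with $m$ free coordinates and $m^2$ further coordinates that must all be equal, $W^2\asymp m^2$ and $D\log k\asymp m^3$.

### 5.2 Comparison with GEM

In the candidate-wise model, one explicit choice of weights is worst-case optimal and also retains the guarantee of `GEM`.

**Theorem 5.3.** *There is an $\varepsilon$-private mechanism that guarantees*
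$$B_a=\frac{12\Delta_a}{\varepsilon}\log\frac{\min\{a,\,k+1-a\}}{\beta}. \tag{3}$$
*Moreover, $\mathfrak R_\beta\asymp\max_a\Delta_a\log(a/\beta)/\varepsilon$.*

Bound (3) replaces the number of candidates by the rank of the candidate's sensitivity. It is never more than three times the bound for `GEM`. It is independent of $k$ for both the most and the least sensitive candidate.

### 5.3 Limitations of the Baselines

The gap between `GEM` and the optimum does not come from loose analysis or poor tuning.

**Example 2.** Let $k\ge3$, $\Delta_1=1$, and $\Delta_2=\dots=\Delta_k=1/\log k$. By (3), $\mathfrak R_\beta\le12(1+\log(1/\beta))/\varepsilon$.

**Theorem 5.4.** *In Example 2, for every $t\in\mathbb R$ and either version of `GEM`, there are scores on which the regret is at least $\log(k-1)/\varepsilon$ with probability at least $1/3$.*

One might hope for an optimal mechanism that also performs as well as `RNM`, or at least as well as random choice, on every input. The next result rules this out.

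**Proposition 5.5.** *Let $M$ be $\varepsilon$-private in the candidate-wise model. Suppose that on every input its expected regret is at most $\kappa\ge1$ times that of uniform choice, or at most $\kappa$ times that of `RNM`. Then on some input, with probability at least $1/2$, its regret is at least*
$$\Delta_1\Big(\frac1\varepsilon\log\frac{k}{2\kappa}-2\Big).$$

In Example 2 with fixed $\beta$, every mechanism within a constant of optimal must therefore be worse than random choice by a factor of order $k$ on some input.

## 6 Conclusion

We characterized the regret guarantees attainable in private selection with arbitrary pairwise sensitivities. They are the squares of weighted chaining integrals, and the weights can be found by convex optimization. The same method gives the optimal regret for candidate-wise sensitivities and for every set family under $\ell_\infty$-neighboring weights.

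Three limitations remain. The constants in the pairwise model are large. `ChainMax` is polynomial in the number of candidates, which can be exponential in the description of a set family. Finally, our lower bounds require $\delta\le\varepsilon\beta/k$, and we do not determine the optimal regret for larger $\delta$.

## A Technical Background and Lemmas

**Lemma A.1 (group privacy).** *If $M$ is $(\varepsilon,\delta)$-private and $q,q'$ are joined by a chain of $m$ neighboring pairs, then*
$$\mathbb P[M(q')\in E]\le e^{m\varepsilon}\big(\mathbb P[M(q)\in E]+\delta/\varepsilon\big).$$

*Proof.* Iterate the definition and use $\sum_{i<m}e^{i\varepsilon}\le e^{m\varepsilon}/\varepsilon$. ∎

**Lemma A.2.** *If $0\le y\le1$ and $1-\beta\le2\beta y\,e^{s+1}$, then $y>0$, $s\ge1$, and $\log(1/(\beta y))\le3s$.*

*Proof.* The hypothesis forces $y>0$ and gives $16\le1/(\beta y)\le(32e/15)e^s\le5.8e^s$. Hence $e^s\ge16/5.8>e$, and then $5.8\le e^{2s}$. ∎

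We use the following two results without proof. An ultrametric is a metric with $\rho(a,c)\le\max\{\rho(a,b),\rho(b,c)\}$.

**Theorem A.3 (Talagrand, 1987).** *There is a universal constant $C_0$ with the following properties.*

1. *For finitely many distinct vectors $(v_a)_{a\in S}$ and $\rho(a,b)=\|v_a-v_b\|_2^2$, we have $\gamma(S,\rho)\le C_0\,\mathbb E\max_{a\in S}\langle v_a,\tilde g\rangle$.*
2. *Every finite metric space $(T,d)$ has a subset $S$ and an ultrametric $\rho$ on $S$ such that $\rho\le d\le C_0\rho$ on $S$ and $\gamma(T,d)\le C_0\gamma(S,d)$.*

Part 1 is the majorizing measure theorem. Part 2 is its ultrametric subset form, also stated and proved by Mendel & Naor (2013). We have applied it to $\sqrt d$ and squared the resulting ultrametric, which gives another ultrametric.

The next lemma extends a Gaussian process from such a subset to all candidates while keeping its covariance Lipschitz.

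**Lemma A.4.** *Let $\rho\le d$ be an ultrametric on $S\subseteq\mathcal A$, and let $a_0\in S$. There are vectors $(v_a)_{a\in\mathcal A}$ such that $v_{a_0}=0$, $\|v_a-v_b\|_2^2=\rho(a,b)$ for $a,b\in S$, and*
$$|\langle v_a,v_b-v_c\rangle|\le d(b,c)\qquad\text{for all }a,b,c\in\mathcal A .$$

*Proof.* The dendrogram of $\rho$ gives an isometry $f$ from $(S,\rho)$ to the leaves of a weighted tree. Regard the edges as segments, and let $\tau$ be the path metric of the tree.

Extend $f$ to $\mathcal A$ one point at a time, maintaining $\tau(f(a),f(b))\le d(a,b)$. To place a new point $c$, consider the closed balls with center $f(a)$ and radius $d(a,c)$, for all $a$ already placed. They are subtrees, and any two meet because $\tau(f(a),f(b))\le d(a,c)+d(b,c)$. Pairwise intersecting subtrees have a common point, which we take as $f(c)$.

Subdivide the tree so that each $f(a)$ is a vertex. Let $v_a$ have one coordinate per edge. This coordinate is the square root of the edge's length if the edge lies on the path from $f(a_0)$ to $f(a)$, and zero otherwise. Writing $\tau_{ab}=\tau(f(a),f(b))$, we have $\|v_a-v_b\|_2^2=\tau_{ab}$. Polarization gives
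$$2\langle v_a,v_b-v_c\rangle=(\tau_{a_0b}-\tau_{a_0c})-(\tau_{ab}-\tau_{ac}).$$
Each bracket has absolute value at most $\tau_{bc}\le d(b,c)$. ∎

## B Proofs of Section 4

### B.1 Proofs of Lemma 4.1 and Theorem 4.2

*Privacy.* Fix a candidate $a$ and neighbors $q,q'$, and write $\ell(K)=\sum_{e\in K}\ell_e$. Increase $\tilde x_0$ by $\varepsilon/2$, and increase $\tilde x_e$ by $\varepsilon_e$ for each $e\in K_a$. This changes $\tilde z_b$ by $2\ell(K_a\cap K_b)-\ell(K_b)$. It therefore increases $\tilde z_a-\tilde z_b$ by
$$\ell(K_a)+\ell(K_b)-2\ell(K_a\cap K_b)=\ell(K_a\triangle K_b)\ge d(a,b).$$
So if $a$ wins under $q$, it wins under $q'$ with the shifted noise. The shift is nonnegative and its coordinates sum to at most $\varepsilon$, so it multiplies the noise density by at least $e^{-\varepsilon}$. Thus $\mathbb P[M(q')=a]\ge e^{-\varepsilon}\mathbb P[M(q)=a]$.

*Regret.* By the union bound, with probability at least $1-\beta$ we have $\tilde x_0\le\log(2/\beta)$ and $\tilde x_e\le L_e$ for all $e$. Since $\log(2/\beta)\le L_e$ and $1/\varepsilon\le1/(2\varepsilon_e)$, this event implies $-B_a\le\tilde z_a\le0$ for every $a$. The output $\hat a$ then satisfies
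$$q_{\hat a}\ge q_{\hat a}+\tilde z_{\hat a}\ge q_a+\tilde z_a\ge q_a-B_a .$$

*Expected regret.* We always have $q_a-q_{\hat a}\le\max_b\tilde z_b-\tilde z_a$. Direct computation gives $\mathbb E\tilde z_a\ge-B_a$. Since $L_e\ge1$,
$$\mathbb E\max_b\tilde z_b\le\sum_e\frac{2\ell_e}{\varepsilon_e}\mathbb E(\tilde x_e-L_e)_+=\beta\sum_e\frac{w_e\ell_e}{\varepsilon_e}\le\max_bB_b .$$
This proves the lemma.

For Theorem 4.2, take $d(a,b)=\Delta_a+\Delta_b$ for $a\neq b$, $K_a=\{a\}$, $\ell_a=\Delta_a$, $\varepsilon_a=\varepsilon/2$, and $w_a=\xi_a$. ∎

### B.2 Proof of Theorem 4.3

We extract the weights from the mechanism itself. The construction applies in both models. Let $M$ guarantee $B>0$, and let $o$ minimize $B$. Define $q^0_o=0$ and, for $b\ne o$,
$$q^0_b=-2B_b,\qquad\nu_b=\frac{\mathbb P[M(q^0)=b]+\delta/\varepsilon}{2\beta}.$$
Every $b\ne o$ has $q^0_b<q_o^0-B_o$, so $M(q^0)=o$ with probability at least $1-\beta$. Together with $k\delta/\varepsilon\le\beta$, this gives $\sum_{b\ne o}\nu_b\le1$.

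**Lemma B.1.** *Let $h\ge0$ be a neighbor of the zero vector with $h_o=0$ and $h_a>0$. Then*
$$h_a\le4\varepsilon B_a\qquad\text{and}\qquad h_a\log\frac1{\beta\,\nu(\operatorname{supp}h)}\le12\,\varepsilon B_a .$$

*Proof.* Let $q=q^0+(4B_a/h_a)h$ and $s=4\varepsilon B_a/h_a$. Then $q_a-B_a=B_a>0$, while $q_b\le0$ outside $\operatorname{supp}h$. Hence $M(q)\in\operatorname{supp}h$ with probability at least $1-\beta$.

The vectors $q^0$ and $q$ are joined by $m=\lceil4B_a/h_a\rceil$ neighboring pairs, and $m\varepsilon\le s+1$. Lemma A.1 gives
$$1-\beta\le2\beta\,\nu(\operatorname{supp}h)\,e^{s+1}.$$
Both claims follow from Lemma A.2. ∎

Theorem 4.3 follows by taking $h=\Delta_a\mathbf 1_a$ and $\xi_a=\nu_a$. ∎

### B.3 Proof of Theorem 4.4

Write $r_a=d(a,o)$ and $I_a=I_a(o,\xi)$. Since $\log(1/\beta)\ge1$, we have $I_a\ge\sqrt{r_a}$. For $a\ne o$, let $i_a$ be the smallest integer with $2^{i_a}\ge I_a$. Let $j_0$ be the largest integer with $8\cdot4^{j_0}\le\min_{a\ne b}d(a,b)$.

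*Centers.* For each scale $j$, scan the candidates in decreasing order of $\xi(N(\cdot,4^j))$. Keep a candidate if its ball of radius $4^j$ is disjoint from the balls of those already kept. Let $c_j(a)$ be the first kept candidate whose ball meets $N(a,4^j)$. It is scanned no later than $a$, so
$$d(a,c_j(a))\le2\cdot4^j,\qquad\xi\big(N(c_j(a),4^j)\big)\ge\xi\big(N(a,4^j)\big). \tag{4}$$

*Design.* Let $K_o=\emptyset$, and for $a\ne o$ let
$$K_a=\{(i_a,j,c_j(a)):\ j\ge j_0,\ 4^{j+1}\le r_a\}.$$
For a feature $e=(i,j,c)$, set
$$\ell_e=32\cdot4^j,\qquad w_e=\frac{2^{j-i}\,4^j}{2r_c}\,\xi(N(c,4^j)),\qquad\varepsilon_e=\frac{\varepsilon\sqrt{\ell_eL_e}}{60\cdot2^i}.$$
If $(i,j,c)\in K_a$, then $4^{j+1}\le r_a\le4^i$. With (4), this gives
$$i\ge j+1,\qquad2\cdot4^j\le r_c\le\tfrac32\,4^i. \tag{5}$$
We now verify the three conditions in (1).

*Lengths.* Let $a\ne b$ with $r_a\ge r_b$, and let $j\ge j_0$ be the largest integer with $8\cdot4^j\le d(a,b)$. Then $r_a\ge d(a,b)/2\ge4^{j+1}$, so $a$ has a feature at scale $j$. If $b$ shared it, (4) would give $d(a,b)\le4\cdot4^j$, a contradiction. The feature is therefore in $K_a\triangle K_b$, and its length $32\cdot4^j$ exceeds $d(a,b)$.

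*Weights.* For a feature $(i,j,c)$ and $b\in N(c,4^j)$, (5) gives $4^j\le r_b\le\frac32r_c$. The kept balls at each scale are disjoint, and $\sum_{i>j}2^{j-i}=1$. Hence
$$\sum_ew_e\le\frac34\sum_{b\ne o}\xi_b\sum_{j:\,4^j\le r_b}\frac{4^j}{r_b}\le1 .$$

*Budgets.* For $e=(i,j,c)\in K_a$, (4) and (5) give
$$L_e\le\log\frac{6\cdot8^{\,i-j}}{\beta\,\xi(N(a,4^j))}\le\log\frac1{\beta\,\xi(N(a,4^j))}+4(i-j).$$
On the interval $[2^{j-1},2^j]$, the integrand of $I_a$ is at least the square root of the last logarithm. Also, $\sum_{s\ge1}2^{-s}\sqrt s\le\sqrt2$ by Jensen's inequality. Therefore
$$\sum_{e\in K_a}\sqrt{\ell_eL_e}\le\sqrt{32}\,\big(2I_a+2\sqrt2\cdot2^{i_a}\big)\le30\cdot2^{i_a}, \tag{6}$$
and so $\sum_{e\in K_a}\varepsilon_e\le\varepsilon/2$.

Finally, $B_o=0$. For $a\neq o$, (6) and $2^{i_a}<2I_a$ give
$$B_a=\frac{180\cdot2^{i_a}}{\varepsilon}\sum_{e\in K_a}\sqrt{\ell_eL_e}\le\frac{21600\,I_a^2}{\varepsilon}.\qquad∎$$

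### B.4 Proof of Theorem 4.5

We first show that a private mechanism has large Bayesian regret under a suitably scaled Gaussian prior.

**Lemma B.2.** *Let $S\subseteq\mathcal A$, let $v_a\in\mathbb R^n$ for $a\in S$, and let $W=\mathbb E\max_{a\in S}\langle v_a,\tilde g\rangle$. Suppose that $W>0$ and $\|v_a\|_2^2\le W^2/256$ for all $a\in S$. Let $M'$ be a mechanism from $\mathbb R^n$ to $\mathcal A$ that is $(\varepsilon,\delta)$-private when $\theta$ and $\theta+v_a$ are neighbors for all $\theta$ and all $a\in S$.*

*Put $\lambda=\lceil1/\varepsilon\rceil W/16$ and $\hat a=M'(\lambda\tilde g)$. With probability at least $0.7$, either $\hat a\notin S$ or*
$$\max_{a\in S}\langle v_a-v_{\hat a},\lambda\tilde g\rangle\ge\frac{W^2}{64\,\varepsilon}.$$

*Proof.* Let $s=16/W$ and $m=\lceil1/\varepsilon\rceil$, so that $\lambda s=m$ and $m\varepsilon\le2$. Let $p_a(g)=\mathbb P[M'(\lambda g)=a]$. A Gaussian change of variables and Lemma A.1 give, for $a\in S$,
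$$\mathbb E\Big[p_a(\tilde g)\,e^{s\langle v_a,\tilde g\rangle-s^2\|v_a\|_2^2/2}\Big]=\mathbb E\,p_a(\tilde g+sv_a)\le e^2\big(\mathbb E\,p_a(\tilde g)+\delta/\varepsilon\big).$$
We have $s^2\|v_a\|_2^2\le1$ and $k\delta/\varepsilon\le1/16$. Summing over $a\in S$ yields
$$\mathbb E\big[e^{s\langle v_{\hat a},\tilde g\rangle};\ \hat a\in S\big]\le\tfrac{17}{16}e^{5/2}.$$
By Markov's inequality, the probability that $\hat a\in S$ and $\langle v_{\hat a},\tilde g\rangle\ge W/4$ is at most $\frac{17}{16}e^{-3/2}<1/4$.

By the Gaussian Poincaré inequality, $\max_{a\in S}\langle v_a,\tilde g\rangle$ has variance at most $W^2/256$. By Chebyshev's inequality, it is below $W/2$ with probability at most $1/64$.

Outside these two events, either $\hat a\notin S$ or the regret is at least $\lambda W/4\ge W^2/(64\varepsilon)$. ∎

Now let $M$, $B$, and $o$ be as in the theorem, and write $r_a=d(a,o)$. For $a\ne o$, apply Lemma B.1 to $h_b=(r_a/2-d(a,b))_+$. This vector is a neighbor of zero because it is $1$-Lipschitz. We obtain
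$$r_a\le8\varepsilon B_a,\qquad r_a\log\frac1{\beta\,\nu(N(a,r_a/2))}\le24\,\varepsilon B_a . \tag{7}$$

The next lemma shows that the candidates with a good guarantee form a set of small complexity.

**Lemma B.3.** *If $T=\{a:B_a\le R\}$ is nonempty, then $\gamma(T,d)^2\lesssim\varepsilon R$.*

*Proof.* Take $S\subseteq T$ and $\rho$ from Theorem A.3(2). Fix $a_0\in S$ and take $(v_a)$ from Lemma A.4. With $W=\mathbb E\max_{a\in S}\langle v_a,\tilde g\rangle$,
$$\gamma(T,d)\le C_0\gamma(S,d)\le C_0^{3/2}\gamma(S,\rho)\le C_0^{5/2}W .$$
It suffices to show that $W^2<4096\,\varepsilon R$. Suppose otherwise. By (7), the diameter of $T$ is at most $16\varepsilon R$, so $\|v_a\|_2^2\le W^2/256$ for $a\in S$.

Define scores
$$q_b(\theta)=\langle v_b,\theta\rangle-\Lambda\cdot\mathbb 1\{b\notin S\}.$$
With $\lambda$ as in Lemma B.2, choose the constant $\Lambda$ so large that, with probability at least $0.9$, every $b\notin S$ has $q_b(\lambda\tilde g)<-R$. By Lemma A.4, $q(\theta)$ and $q(\theta+v_a)$ are neighbors. Hence Lemma B.2 applies to $M'(\theta)=M(q(\theta))$.

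The event of Lemma B.2, the event defining $\Lambda$, and the guarantee of $M$ fail with total probability at most $0.3+0.1+1/16<1$. Consider an outcome in which all three hold. The guarantee gives
$$q_{\hat a}\ge\max_{a\in S}q_a-R\ge q_{a_0}-R=-R .$$
Thus $\hat a\in S$, and its regret within $S$ is at most $R$. Lemma B.2 says that this regret is at least $W^2/(64\varepsilon)\ge64R$, a contradiction. ∎

*Proof of Theorem 4.5.* For each integer $i$ such that $T_i=\{a:\varepsilon B_a\le2^i\}$ is nonempty, let $\mu_i$ attain the minimum in $\gamma(T_i,d)$, and define
$$\omega_i=\sum_{b\ne o:\ r_b\le12\cdot2^i}\nu_b\,\frac{r_b}{48\cdot2^i}.$$
For each $b$, the coefficients of $\nu_b$ sum over $i$ to at most $1/2$. Hence $\sum_i\omega_i\le1/2$. Let $\xi$ be $\sum_i\omega_i\mu_i$, with the remaining mass placed on $o$.

Fix $a\ne o$, and let $i$ be the smallest integer with $\varepsilon B_a\le2^i$. By (7), every $b\in N(a,r_a/2)$ satisfies $r_a/2\le r_b\le\frac32r_a\le12\cdot2^i$. Therefore
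$$\omega_i\ge\nu(N(a,r_a/2))\,\frac{r_a}{96\cdot2^i}.$$
Using (7) again and $\log x\le x$,
$$r_a\log\frac1{\beta\omega_i}\le24\cdot2^i+r_a\log\frac{96\cdot2^i}{r_a}\le120\cdot2^i .$$
Since $\xi\ge\omega_i\mu_i$ and $a\in T_i$, Lemma B.3 now gives
$$I_a(o,\xi)\le\sqrt{r_a\log\frac1{\beta\omega_i}}+\gamma(T_i,d)\lesssim2^{i/2}\le\sqrt{2\varepsilon B_a}.$$
In particular, the integral is finite, so $\xi_a>0$. Finally, $\xi_o\ge1/2$ and $I_o=0$. ∎

### B.5 Proof of Proposition 4.6

Privacy follows from Lemma 4.1, because the design does not depend on $q$.

Suppose that $B$ is attainable, and take $\xi$ from Theorem 4.5. Its average with the uniform distribution is feasible in step 2. Averaging increases each logarithm in $I_a$ by at most $\log2\le\frac14\log(1/\beta)$, so it multiplies $I_a^2$ by at most $5/4$. The vector found in step 2 therefore satisfies $I_a^2\lesssim\varepsilon B_a$ for all $a$. Theorem 4.4 gives the guarantee.

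For the running time, let $\varphi(x)=\sqrt{\log(1/(\beta x))}$. On $[1/(2k),1]$ we have $\varphi\ge1$ and
$$|\varphi'|=\frac1{2x\varphi}\le k,\qquad\varphi''=\frac{2\varphi^2-1}{4x^2\varphi^3}>0 .$$
Each $I_a$ is a combination of at most $k$ terms $\varphi(\xi(N(a,r)))$, with nonnegative coefficients summing to $\sqrt{r_a}$. It is therefore convex, at least $\sqrt{r_a}$, and $k\sqrt{r_a}$-Lipschitz in $\ell_1$.

The objective in step 2 is thus convex, with Lipschitz constant at most $k$ times its minimum. Projected subgradient descent reaches a factor of $2$ in polynomially many steps. Step 3 makes one greedy scan per scale. ∎

## C Proofs of Section 5

### C.1 Proof of Theorem 5.1

Write $\gamma=\gamma(\mathcal A,d)$. For the upper bound, let $\xi$ attain the minimum in $\gamma$ and take any $o$. Then $I_a\le\gamma+\sqrt{D\log(1/\beta)}$, and Theorem 4.4 applies.

For the lower bound, suppose that a private mechanism guarantees the constant $R>0$. Lemma B.3 gives $\gamma^2\lesssim\varepsilon R$. Since $\nu$ has total mass at most $1$ and $D\le2\max_ar_a$, (7) gives $D\log(1/\beta)\le48\varepsilon R$.

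For expected regret, take $\beta=1/16$. Two points at distance $D$ have disjoint open balls of radius $D/2$, and one of these has mass at most $1/2$. Hence $\gamma^2\ge\frac12D\log2$. The upper bound now follows from the last claim of Lemma 4.1. The lower bound follows from Markov's inequality, since expected regret $R$ implies the guarantee $16R$. ∎

*Verification of Example 1.* For $2^{-j-1}\le u^2<2^{-j}$, the balls $N(a,u^2)$ are the sets that fix the first $j$ coordinates. There are $m_j=2^{2^{j+1}-2}$ of them. This gives $r\log n_r\lesssim1$, and the uniform measure gives $\gamma\lesssim J$.

Under any measure, at least half of these sets have mass at most $2/m_j$. Averaging the integral over a uniform $a$ shows that each $j$ contributes at least a positive constant. Hence $\gamma\asymp J$. ∎

### C.2 Proof of Theorem 5.2

Neighboring weights give neighboring scores for the Hamming metric $d(a,b)=\|a-b\|_2^2$. By Theorem A.3(1), $\gamma(\mathcal A,d)\lesssim W$. The upper bounds follow from Theorem 5.1.

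Suppose that a private mechanism guarantees the constant $R>0$. Take $a,b$ with $d(a,b)=D$, and let $\theta^a=(3R/D)(2a-\mathbf 1)$ and $\theta^b=(3R/D)(2b-\mathbf 1)$, where $\mathbf 1$ is the all-ones vector. Under $\theta^a$, the regret of a candidate $c$ is $3R\,d(a,c)/D$. So the output lies in $N(a,D/3)$ with probability at least $1-\beta$ under $\theta^a$. By the same argument for $b$, it lies there with probability at most $\beta$ under $\theta^b$.

Since $\|\theta^a-\theta^b\|_\infty=6R/D$, Lemma A.1 gives $1-\beta\le2\beta e^{6\varepsilon R/D+1}$. Lemma A.2 with $y=1$ then gives
$$D\log(1/\beta)\le18\,\varepsilon R .$$

If $W^2<256D$, this already implies $W^2\lesssim\varepsilon R$. Otherwise, fix $a_0\in\mathcal A$ and apply Lemma B.2 with $S=\mathcal A$ and $v_c=c-a_0$. These vectors satisfy $\|v_c\|_\infty\le1$ and $\|v_c\|_2^2\le D$, so the lemma gives $R\ge W^2/(64\varepsilon)$. The lower bound on expected regret again follows from Markov's inequality. ∎

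### C.3 Proof of Theorem 5.3

Let $m_a=\min\{a,k+1-a\}$ and $\xi_a=1/(4m_a^2)$. These weights sum to at most $\pi^2/12<1$. Since $8\le1/\beta$, we have $\log(2/(\beta\xi_a))\le2\log(m_a/\beta)$. Theorem 4.2 gives (3) and the upper bound on $\mathfrak R_\beta$.

For the lower bound, apply Theorem 4.3 to a constant guarantee $R$ with $o=k$. For each $a<k$, some $b\le a$ has $\xi_b\le1/a$. Since $\Delta_b\ge\Delta_a$,
$$R\ge\frac{\Delta_a\log(a/\beta)}{12\varepsilon}.$$
The term $a=k$ is at most twice the term $a=k-1$. ∎

### C.4 Proof of Theorem 5.4

Let $H=\log(k-1)/\varepsilon$ and $\tau=t(\Delta_1-\Delta_2)$.

Suppose first that $\tau\ge-H$. Set $q_1=\tau+2H\ge H$ and $q_a=0$ for $a\ge2$. Then $y_1-y_a=2H$, so $s_1=0$ and $s_a\ge-2H$.

- The exponential mechanism gives each $a\ge2$ at least $1/(k-1)$ times the probability of candidate $1$. It returns candidate $1$ with probability at most $1/2$.
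- `RNM` returns candidate $1$ with probability at most $\int_0^1(1-u/(k-1))^{k-1}du\le1-1/e<2/3$.

Every other output has regret at least $H$.

Suppose now that $\tau<-H$. Set $q_1=\tau$ and $q_2=0$, and let the other scores tend to $-\infty$. Then $s_1=s_2=0$, so under either version the probability of returning candidate $1$ tends to $1/2$. Its regret is $-\tau>H$. ∎

### C.5 Proof of Proposition 5.5

On $q=-\Delta_1\mathbf 1_1$, both uniform choice and `RNM` return candidate $1$ with probability at most $1/k$. All other candidates have zero regret, so $M$ returns candidate $1$ with probability at most $\kappa/k$.

Let $m=\lfloor\varepsilon^{-1}\log(k/(2\kappa))\rfloor$. We may assume $m\ge2$, since the claim is otherwise trivial. The vector $q'=(m-1)\Delta_1\mathbf 1_1$ is joined to $q$ by $m$ neighboring pairs. Hence $M(q')=1$ with probability at most $e^{m\varepsilon}\kappa/k\le1/2$. Every other output has regret $(m-1)\Delta_1$, which is at least the stated bound. ∎
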